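\documentclass[a4paper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\Q}{\mcl{Q}}
\newcommand{\Ex}{E_{\mathrm{x}}}
\newcommand{\Esc}{E_{J,\mathrm{ex}}^{\mathrm{sc}}}
\newcommand{\Emc}{E_{J,\mathrm{ex}}^{\mathrm{mc}}}
\newcommand{\Eex}[1]{E_{J,\mathrm{ex}}^{(#1)}}
\newcommand{\EJ}[1]{E_J^{(#1)}}
\newcommand{\dotleq}{\mathrel{\dot{\leq}}}

\begin{document}
\title{Multi-Class Joint Source-Channel Coding:\\ Every Additional Class Can Improve the Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper examines how the joint source-channel coding exponent depends on the number $m$ of codeword distributions, for discrete memoryless sources and channels at a fixed asymptotic transmission rate.
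We derive an $m$-class expurgated exponent for i.i.d.\ ensembles which, for $m=2$, is at least the known two-class exponent.
For every $m$, we construct a binary source and a finite channel, both depending on $m$, for which $m+1$ i.i.d.\ classes achieve a strictly larger exponent than all codes with $m$ codeword compositions.
We also show that $m$ compositions always achieve a fraction $m/(m+1)$ of the reliability function.
The worst relative loss, over all sources, channels and rates, is $1/2$ for $m=1$ and $(1+o(1))/m$ as $m\to\infty$.
\end{abstract}

\section{Introduction}
We consider sending a discrete memoryless source (DMS) over a discrete memoryless channel (DMC), and ask how many codeword distributions a good code needs.
Gallager's random-coding exponent \cite[Prob.~5.16]{gallager} uses one.
Csisz\'ar's \cite{csiszar1980} uses one for each source type, and Zhong et al.\ \cite{zhong} showed that it can be strictly larger.
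Tauste Campo et al.\ \cite{tauste} then recovered Csisz\'ar's exponent with only two classes of messages.
Two distributions are therefore optimal whenever the random-coding and sphere-packing bounds meet.

The expurgated bounds have followed a similar path.
Csisz\'ar \cite{csiszar1982} gave two expurgated exponents, one with a single distribution and one with a distribution for each source type, and Scarlett et al.\ \cite{scarlett} obtained both by expurgating each type separately.
Moeini and Guill\'en i F\`abregas \cite{moeini2025} showed that two classes attain the second exponent.
In \cite{moeini2026}, they derived a two-class exponent $\Emc$ for i.i.d.\ ensembles and proved that $\Emc\geq\Esc$, where $\Esc$ is the optimal single-class exponent.
They found no case of strict inequality, and suggested that equality might always hold.

Each of these exponents is attained with at most two distributions.
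We know of no earlier result showing that a third is ever necessary for point-to-point transmission.
Additional classes do help in the scheme of Bocharova et al.\ \cite{bocharova}, but there they compensate for a suboptimal decoder.

In this work, we derive an $m$-class i.i.d.\ expurgated exponent $\Eex{m}$ with $\Eex{2}\geq\Emc$.
We prove that, for every $m$, there are a source and a channel for which $\Eex{m+1}$ exceeds the exponent of every code with $m$ codeword compositions, however it is constructed and decoded.
In particular, three classes can improve on all of the exponents above.
We then show that the worst-case relative loss from using $m$ compositions is at most $1/(m+1)$, and that this bound is exact for $m=1$ and asymptotically exact as $m\to\infty$.
For the comparison in \cite{moeini2026}, we find that the supremum of $\Emc/\Esc$, over the cases with $\Esc>0$, is exactly two.
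Our examples use binary sources, but their channel alphabets and transmission rates are large and depend on $m$ and on the desired accuracy.
All proofs are collected in Section~\ref{sec-proofs}.

\section{Preliminaries}
The source has distribution $P^k(\bs v)=\prod_{i=1}^kP_V(v_i)$ on $\mcl V^k$, where $|\mcl V|\geq2$ and $P_V$ has full support.
The channel is $W^n(\bs y|\bs x)=\prod_{l=1}^nW(y_l|x_l)$, with input alphabet $\mcl X$ and output alphabet $\mcl Y$.
All alphabets are finite.
A code assigns a codeword $\bs x_{\bs v}\in\mcl X^n$ to each message $\bs v$ and has average error probability $p_e$.
Throughout, we consider sequences of codes with $k/n\to t\in(0,\infty)$.
An exponent $E$ is \emph{achievable} if some such sequence has $p_e\leq e^{-nE+o(n)}$, and the reliability function $E_J$ is the supremum of the achievable exponents.
Logarithms are natural, $|z|^+\triangleq\max\{z,0\}$, and $f_n\dotleq g_n$ means $f_n\leq e^{o(n)}g_n$.

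A sequence of codes has \emph{$m$ classes} if there are distributions $Q_{1,n},\ldots,Q_{m,n}$ on $\mcl X$ and numbers $\xi_n\to0$ such that the type of every codeword is within $\ell_1$-distance $\xi_n$ of some $Q_{c,n}$.
This includes all codes with at most $m$ compositions.
It also includes codes drawn from $m$ product distributions, once atypical codewords have been discarded.
The partition of the messages and the decoder are arbitrary.
We denote by $\EJ{m}$ the supremum of the exponents achievable with $m$ classes.

Let $E_s(\rho)\triangleq(1+\rho)\log\sum_vP_V(v)^{1/(1+\rho)}$, which is convex and nondecreasing with $E_s(0)=0$.
The source reliability function, per channel use, has the two standard forms \cite{csiszarkorner,zhong}
\begin{align}\label{eq-source}
	e(R)\triangleq\sup_{\rho\geq0}\big\{\rho R-tE_s(\rho)\big\}=\min_{P:\,tH(P)\geq R}tD(P\|P_V).
\end{align}
It vanishes for $R\leq tH(P_V)$, is continuous and nondecreasing up to $R_{\max}\triangleq t\log|\mcl V|$, and is infinite beyond $R_{\max}$.
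Its right limit $e(R^+)$ thus equals $e(R)$ for $R<R_{\max}$, while $e(R_{\max}^+)=\infty$.
We list the messages in order of nonincreasing probability, and say that the $\ell$-th message $\bs v$ has \emph{rate} $R(\bs v)\triangleq\frac tk\log\ell\in[0,R_{\max}]$.

For $0<s<1$ and $\rho\geq1$, let $Z_s(x,\bar x)\triangleq\sum_yW(y|x)^{1-s}W(y|\bar x)^s\leq1$ and
\begin{align}
	\Ex(Q,\bar Q,\rho,s)\triangleq-\rho\log\sum_{x,\bar x}Q(x)\bar Q(\bar x)Z_s(x,\bar x)^{1/\rho}.
\end{align}
Put $\Ex(\rho)\triangleq\max_Q\Ex(Q,Q,\rho,\frac12)$ and $\Ex'(\Q,\rho)\triangleq\max_{Q\in\Q}\min_{\bar Q\in\Q}\Ex(Q,\bar Q,\rho,\frac12)$.
The two exponents compared in \cite{moeini2026} are
\begin{align}
	\Esc&\triangleq\sup_{\rho\geq1}\big\{\Ex(\rho)-tE_s(\rho)\big\},\\
	\Emc&\triangleq\sup\big\{\lambda\Ex'(\Q,\rho_1)+(1-\lambda)\Ex'(\Q,\rho_2)-tE_s(\rho_0)\big\},\label{eq-mc}
\end{align}
where the second supremum is over $\Q=\{Q,Q'\}$, $\lambda\in[0,1]$ and $\rho_1\geq\rho_2\geq1$, with $\rho_0=\lambda\rho_1+(1-\lambda)\rho_2$.

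\section{Achievable Expurgated Error Exponents}
We begin with an exponent for any number of classes.
An \emph{$m$-class design} consists of distributions $Q_1,\ldots,Q_m$ and thresholds $0\leq R_1\leq\cdots\leq R_m\leq R_{\max}$.
Let $I_1\triangleq[0,R_1]$ and $I_c\triangleq(R_{c-1},R_c]$ for $c\geq2$.
Messages with rate in $I_c$ form class $c$ and receive codewords drawn i.i.d.\ from $Q_c$.
Messages with rate above $R_m$ reuse an existing codeword and are counted as errors.
Confusion between messages of rates $R$ and $\bar R$ is controlled by
\begin{align}\label{eq-F}
	F(Q,R;\bar Q,\bar R)\triangleq\sup_{\rho\geq1,\,0<s<1}\Big\{\Ex(Q,\bar Q,\rho,s)-(\rho-1)\min\{R,\bar R\}
	+(1-s)\big[e(R)-\bar R\big]+s\big[e(\bar R)-R\big]\Big\}.
\end{align}
Replacing $s$ by $1-s$ shows that $F$ is symmetric in its two pairs of arguments.
The \emph{value} of a design is
\begin{align}\label{eq-value}
	\min\Big\{e(R_m^+),\ \min_{c,\bar c}\ \inf_{R\in I_c,\,\bar R\in I_{\bar c}}F(Q_c,R;Q_{\bar c},\bar R)\Big\},
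\end{align}
and $\Eex{m}$ is the supremum of the values of all $m$-class designs.
Since classes may be empty, $\Eex{m}$ is nondecreasing in $m$, and we write $\Eex{\infty}$ for its limit.
Taking $R_m=0$ shows that $\Eex{m}\geq0$.

\begin{theorem}\label{thm-ach}
	For every DMS, DMC, $t$ and $m$, all exponents below $\Eex{m}$ are achieved by expurgated i.i.d.\ codes with $m$ classes, so that $\Eex{m}\leq\EJ{m}$. Moreover,
	\begin{align}\label{eq-dominate}
		\Esc\leq\Eex{1},\qquad \Emc\leq\Eex{2}.
	\end{align}
\end{theorem}
The expurgation technique is that of \cite[Sec.~5.7]{gallager} and \cite{scarlett}, and a primal counterpart of the term $\min\{R,\bar R\}$ is implicit in the packing lemma of \cite{csiszar1980}.
The difference from \cite{moeini2025,moeini2026} is that no class is charged for its worst competitor.
Each pair of rates keeps its own two distributions and its own parameters $\rho$ and $s$.

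\section{Comparison with Codes Having Fewer Classes}
We first bound what can be lost by limiting the number of classes.
\begin{theorem}\label{thm-fraction}
	For every DMS, DMC, $t$ and $m$,
	\begin{align}
		\Eex{m}\geq\frac m{m+1}\,\Eex{\infty},\qquad \EJ{m}\geq\frac m{m+1}\,E_J.
	\end{align}
	The second bound holds even for codes with at most $m$ exact compositions.
\end{theorem}
For $m=1$, the second bound is essentially the result of \cite{zhong} that joint coding at most doubles the exponent of separate coding.
Our proof combines their argument with a staircase of rates, as in \cite{bocharova}.

In the random-coding bound, nothing is gained beyond two classes, so one might expect Theorem~\ref{thm-fraction} to be very loose for $m\geq2$.
Our main result shows otherwise.
Define the worst-case loss
\begin{align}
	\Delta_m\triangleq\sup\Big\{1-\EJ{m}/E_J\Big\},
\end{align}
where the supremum is over all finite alphabets and all $(P_V,W,t)$ with $0<E_J<\infty$.
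\begin{theorem}\label{thm-main}
	For every $M\geq1$, there exist a binary DMS, a DMC whose zero-error capacity is zero, and a rate $t$ such that
	\begin{align}\label{eq-strict}
		\Eex{m}\leq\EJ{m}<\Eex{m+1},\qquad m=1,\ldots,M.
	\end{align}
	Furthermore, $\Delta_1=\frac12$ and, for all $m\geq4$,
	\begin{align}\label{eq-delta}
		\frac{\big(1-(3/m)^{1/3}\big)^2}{m}\leq\Delta_m\leq\frac1{m+1}.
	\end{align}
	In particular, $m\Delta_m\to1$.
\end{theorem}
Csisz\'ar's first expurgated exponent equals $\Esc$, and his second is achievable with two compositions \cite[Cors.~3 and~4]{moeini2025}.
Both are therefore at most $\EJ{2}$, as is $\Emc$ by Theorem~\ref{thm-ach}.
Hence \eqref{eq-strict} shows that $\Eex{3}$ can exceed all three at once, and that no refinement of the two-class analysis can close the gap.

For the two exponents of \cite{moeini2026}, the largest possible gain is as follows.
\begin{theorem}\label{thm-two}
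	If $\Esc\geq0$, then $\Emc\leq2\Esc$.
	For every $\delta\in(0,1)$, there exist a binary DMS, a DMC and a rate $t$ with $E_J<\infty$ and
	\begin{align}
		\Emc\geq(2-\delta)\,\EJ{1}\geq(2-\delta)\,\Esc>0.
	\end{align}
\end{theorem}

\subsection{Examples}\label{sec-examples}
The examples behind Theorems~\ref{thm-main} and~\ref{thm-two} come from one construction.
Fix $\tau\in(0,1)$ and $\sigma>1$, let $L$ be a large integer, and put
\begin{align}
	a\triangleq1-\tau,\qquad b_\theta\triangleq1+(\sigma-1)\theta,\qquad b\triangleq b_\tau=a+\sigma\tau,\qquad \Theta\triangleq\{j\tau/L:j=0,\ldots,L\}.
\end{align}
The source is binary with $P_V(1)=e^{-L^2}$, and $t=3e^L$.
The input alphabet is the disjoint union of $L+2$ blocks, namely $\mcl A_\theta$ for $\theta\in\Theta$ and $\mcl B$, of sizes
\begin{align}
	|\mcl A_\theta|=\big\lceil e^{Lb_\theta/\sigma}\big\rceil,\qquad|\mcl B|=\big\lceil e^{L^{3/2}}\big\rceil.
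\end{align}
Write $\mcl A\triangleq\bigcup_\theta\mcl A_\theta$.
Define a cost by $u(x,x)=0$ and, for $x\neq\bar x$,
\begin{align}\label{eq-cost}
	u(x,\bar x)\triangleq\begin{cases}
		2b_\theta,&x\in\mcl A_\theta,\ \bar x\in\mcl A,\\
		1-\theta,&x\in\mcl A_\theta,\ \bar x\in\mcl B,\\
		2a,&x\in\mcl B,\ \bar x\in\mcl B,\\
		\infty,&x\in\mcl B,\ \bar x\in\mcl A.
	\end{cases}
\end{align}
The output alphabet is $\mcl X^2$.
With $\eta\triangleq1/(2|\mcl X|)$, the channel is given by
\begin{align}\label{eq-channel}
	W\big((x,\bar x)\big|x\big)=\eta\,e^{-L^2u(x,\bar x)},\qquad W\big((\bar x,x)\big|x\big)=\eta,\qquad\bar x\neq x,
\end{align}
and the remaining mass of $W(\cdot|x)$, which is at least $2\eta$, is placed on $(x,x)$.
Thus $u(x,\bar x)$ is the cost for $x$ to imitate $\bar x$.
Any two inputs share an output, so the zero-error capacity is zero.
In the \emph{modified channel}, the cost $1-\theta$ in \eqref{eq-cost} is replaced by $2b_\theta$.

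Informally, a message of rate $Lr$ has source exponent about $L^2r$.
To reach a total exponent of $L^2$, block $\mcl B$ can be used only for $r\geq\tau$.
Block $\mcl A_\theta$ is too small for $r>\theta$, and it imitates $\mcl B$ too easily for $r<\theta$.
Each $r<\tau$ therefore calls for a distribution of its own.
The next theorem quantifies this for arbitrary codes.

\begin{theorem}\label{thm-family}
	Fix $\tau\in(0,1)$ and $\sigma=1/a$, and let $L\to\infty$ in the unmodified construction.
	Then $E_J/L^2\to1$ and $\limsup\EJ{1}/L^2\leq1-a\tau$.
	For every fixed $m$ such that
	\begin{align}\label{eq-cond}
		3\tau\leq(m-1+\tau)\,a^3,
	\end{align}
	we have
	\begin{align}\label{eq-limit}
		\lim_{L\to\infty}\frac{\Eex{m}}{L^2}=\lim_{L\to\infty}\frac{\EJ{m}}{L^2}=1-\frac{\tau^2}{m-1+\tau}.
	\end{align}
\end{theorem}
Under \eqref{eq-cond}, the i.i.d.\ codes of Theorem~\ref{thm-ach} are thus asymptotically optimal among all $m$-class codes for these channels.
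The random-coding exponent is at most $\log|\mcl X|=o(L^2)$.
For $\tau=1/5$, condition \eqref{eq-cond} holds for all $m\geq2$, and the limiting ratios are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccccc}
	classes & $1$ & $2$ & $3$ & $4$ & $m\geq2$\\ \hline
	$\EJ{m}/E_J$ & $\leq21/25$ & $29/30$ & $54/55$ & $79/80$ & $1-1/(25m-20)$
\end{tabular}
\end{center}
We do not know whether a single source-channel pair can have $\EJ{m}<E_J$ for all $m$, nor the exact value of $\Delta_m$ for $m\geq2$.

\section{Proofs}\label{sec-proofs}
The general achievability arguments use the following standard estimates for the source.
\begin{lemma}\label{lem-source}
	Every message satisfies $P^k(\bs v)\leq\exp\big(-\frac kt[R(\bs v)+e(R(\bs v))]\big)$.
	Moreover, $\mathbb P[R(\bs V)>R]\dotleq e^{-ne(R^+)}$ for $R\in[0,R_{\max}]$.
\end{lemma}
\begin{IEEEproof}
	If $\bs v$ is the $\ell$-th message, then $\ell P^k(\bs v)^{1/(1+\rho)}\leq\sum_{\bar{\bs v}}P^k(\bar{\bs v})^{1/(1+\rho)}=e^{kE_s(\rho)/(1+\rho)}$.
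	Optimizing over $\rho\geq0$ gives $P^k(\bs v)\leq\ell^{-1}e^{-(k/t)e(R(\bs v))}$, which is the first claim.
	The second follows because $\sum_{\ell\leq|\mcl V|^k}\ell^{-1}\leq1+k\log|\mcl V|$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm-ach}}
Fix a design, a real number $G$ below its value, and $\delta>0$.
Split the nonempty intervals $I_c$ into finitely many intervals $K_1,\ldots,K_N$, listed in increasing order, such that $K_i$ contains its right endpoint $r_i$ and $R+e(R)$ varies by at most $\delta$ on $K_i$.
Let $Q^{(i)}$ be the distribution of the class containing $K_i$, and let $\mcl S_i$ be the set of messages with rate in $K_i$.
By the definition of rate and Lemma~\ref{lem-source},
\begin{align}
	|\mcl S_i|\leq M_i\triangleq\big\lfloor e^{(k/t)r_i}\big\rfloor,\qquad
	P^k(\bs v)\leq\pi_i\triangleq e^{-(k/t)[r_i+e(r_i)-\delta]}\quad\text{for }\bs v\in\mcl S_i.
\end{align}
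For $i\leq j$, choose $(\rho_{ij},s_{ij})$ at which the objective defining $F(Q^{(i)},r_i;Q^{(j)},r_j)$ exceeds $G$, and let $E_{ij}\triangleq\Ex(Q^{(i)},Q^{(j)},\rho_{ij},s_{ij})$.
Neither $N$ nor these parameters depend on $n$.

For each $i$, independently draw $2M_i$ candidate codewords with letters i.i.d.\ according to $Q^{(i)}$.
For a candidate $\bar{\bs x}$ of index $j$ and for $i\leq j$, let
\begin{align}
	T_i(\bar{\bs x})\triangleq\sum_{\bs x}\prod_{l=1}^nZ_{s_{ij}}(x_l,\bar x_l),
\end{align}
where the sum runs over the candidates of index $i$, omitting the draw $\bar{\bs x}$ itself when $i=j$.
Since $z\mapsto z^{1/\rho_{ij}}$ is subadditive, $\mathbb E[T_i(\bar{\bs x})^{1/\rho_{ij}}]\leq2M_ie^{-nE_{ij}/\rho_{ij}}$.
By Markov's inequality, the bound
\begin{align}\label{eq-good}
	T_i(\bar{\bs x})\leq(16N^2M_i)^{\rho_{ij}}e^{-nE_{ij}}
\end{align}
fails with probability at most $1/(8N^2)$.
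Call $\bar{\bs x}$ good if \eqref{eq-good} holds for all $i\leq j$ and its type is within $n^{-1/4}$ of $Q^{(j)}$.
For large $n$, a candidate is bad with probability at most $1/(4N)$.
Hence index $j$ has more than $M_j$ bad candidates with probability at most $1/(2N)$.
Some realization therefore has at least $M_j$ good candidates for every $j$, and we assign these to the messages of $\mcl S_j$.
The resulting codes have $m$ classes.

The decoder maximizes $\pi_iW^n(\bs y|\bs x_{\bs v})$ over all $i$ and $\bs v\in\mcl S_i$.
The probability that $\bs v\in\mcl S_i$ is sent and a different message $\bar{\bs v}\in\mcl S_j$ is decoded is at most
\begin{align}
	\sum_{\bs y}\min\big\{\pi_iW^n(\bs y|\bs x_{\bs v}),\,\pi_jW^n(\bs y|\bs x_{\bar{\bs v}})\big\}.
\end{align}
This is symmetric in the two messages, so we may restrict to $i\leq j$ at the cost of a factor of two.
Using $\min\{z,\bar z\}\leq z^{1-s}\bar z^s$ and \eqref{eq-good}, we get
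\begin{align}
	p_e\leq\mathbb P[R(\bs V)>R_m]+2\sum_{i\leq j}\pi_i^{1-s_{ij}}\pi_j^{s_{ij}}M_j(16N^2M_i)^{\rho_{ij}}e^{-nE_{ij}}.
\end{align}
The first term has exponent at least $e(R_m^+)>G$.
The term $(i,j)$ has exponent at least
\begin{align}
	E_{ij}-(\rho_{ij}-1)r_i+(1-s_{ij})[e(r_i)-r_j]+s_{ij}[e(r_j)-r_i]-\delta>G-\delta.
\end{align}
This proves achievability.

For \eqref{eq-dominate}, fix $\Q,\lambda,\rho_1,\rho_2$ as in \eqref{eq-mc}.
For $c=1,2$, let $Q_c$ attain the maximum in $\Ex'(\Q,\rho_c)$, and put $f_c(R)\triangleq\Ex'(\Q,\rho_c)-\rho_cR$.
Average the objective in \eqref{eq-F} over the two choices $(\rho_c,\frac12)$ and $(\rho_{\bar c},\frac12)$, bounding $\min\{R,\bar R\}$ by $R$ in the first and by $\bar R$ in the second.
This gives
\begin{align}
	F(Q_c,R;Q_{\bar c},\bar R)\geq\tfrac12\big[f_c(R)+e(R)\big]+\tfrac12\big[f_{\bar c}(\bar R)+e(\bar R)\big].
\end{align}
Since $f_1$ and $f_2$ are affine, $[0,R_{\max}]$ splits into at most two intervals on each of which one of them is the larger.
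Use the corresponding distribution on each interval.
By \eqref{eq-source}, this design has value at least
\begin{align}
	\inf_R\big\{\lambda f_1(R)+(1-\lambda)f_2(R)+e(R)\big\}\geq\lambda\Ex'(\Q,\rho_1)+(1-\lambda)\Ex'(\Q,\rho_2)-tE_s(\rho_0).
\end{align}
Hence $\Eex{2}\geq\Emc$.
When $Q=Q'$ and $\rho_1=\rho_2$, one interval suffices, which gives $\Eex{1}\geq\Esc$.

\subsection{Proof of Theorem \ref{thm-fraction}}
For a real number $G>0$, let $g\triangleq G/(m+1)$ and $R_c'\triangleq\max\{R\leq R_{\max}:e(R)\leq cg\}$ for $c=1,\ldots,m$.
Let $I_c'$ be the intervals determined by these thresholds.
Then $R_c'\geq tH(P_V)>0$, and
\begin{align}\label{eq-stairs}
	e(R_c')\leq cg\leq e\big((R_c')^+\big).
\end{align}

For the first bound, take a design with any number of classes and value at least $G$.
Its last threshold is at least $R_m'$, because $e(R_m')<G$.
Let $Q_c'$ be the distribution that it uses at rate $R_c'$.
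Every $R\in I_c'$ satisfies $R\leq R_c'$ and $e(R)\geq(c-1)g\geq e(R_c')-g$.
Comparing \eqref{eq-F} term by term gives, for $R\in I_c'$ and $\bar R\in I_{\bar c}'$,
\begin{align}
	F(Q_c',R;Q_{\bar c}',\bar R)\geq F(Q_c',R_c';Q_{\bar c}',R_{\bar c}')-g\geq mg.
\end{align}
Together with \eqref{eq-stairs}, this shows that $\Eex{m}\geq mg$.
If $\Eex{\infty}>0$ we let $G\uparrow\Eex{\infty}$, and otherwise there is nothing to prove.

For the second bound, we may assume that $E_J>0$.
Take any sequence of codes with $p_e\dotleq e^{-nG}$.
Approximating the minimizer in \eqref{eq-source} by types gives, for each $c$, a source type class of size at least $e^{nR_c'-o(n)}$ and probability at least $e^{-ncg-o(n)}$.
Its messages are equiprobable, so at least half of them have conditional error probability at most $e^{-n(G-cg)+o(n)}$.
Among these, let $\mcl D_c$ be a largest set whose codewords share one type.
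Treating the sets $\mcl D_c$ in order of increasing size, we can choose pairwise disjoint subsets $\mcl D_c'\subseteq\mcl D_c$ of size $\lfloor|\mcl D_c|/m\rfloor$.
There are polynomially many codeword types, so $\log|\mcl D_c'|\geq nR_c'-o(n)$.
Since $R_c'>0$, there are source lengths $k'$ with $k'/n\to t$ and $e^{(k'/t)R_c'}\leq|\mcl D_c'|$ for all $c$.

Map the messages of length $k'$ with rate in $I_c'$ injectively into $\mcl D_c'$, and transmit them with the original encoder and decoder.
Send the remaining messages with a codeword already in use.
The new code has at most $m$ compositions.
By Lemma~\ref{lem-source} and \eqref{eq-stairs}, its error probability is
\begin{align}
	p_e'\dotleq e^{-nmg}+\sum_{c=1}^me^{-n(c-1)g}\,e^{-n(G-cg)}=(m+1)e^{-nmg}.
\end{align}
Letting $G\uparrow E_J$ completes the proof.

\subsection{Proof of Theorem \ref{thm-family}}
We first establish two lemmas about the construction of Section~\ref{sec-examples}, valid for all fixed $\tau$ and $\sigma$ and all large $L$.
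Let $U_\theta$ and $U_{\mcl B}$ be the uniform distributions on $\mcl A_\theta$ and $\mcl B$.
\begin{lemma}\label{lem-estimates}
	We have $tE_s(L-1)\leq3L$ and $e(Lr)\geq L^2r-4L$ for $r\in[0,1]$. For both channels,
	\begin{align}
		\Ex(U_\theta,U_\theta,\sigma L,\tfrac12)&\geq L^2b_\theta-\sigma L\log2,\label{eq-AA}\\
		\Ex(U_{\mcl B},U_{\mcl B},\sqrt L,\tfrac12)&\geq L^2a-\sqrt L\log2,\label{eq-BB}\\
		\Ex(U_\theta,U_{\theta'},1,\tfrac12)&\geq L^2\qquad(\theta\neq\theta'),\label{eq-AAp}\\
		\Ex(U_\theta,U_{\mcl B},1,\tfrac1L)&\geq L^2(1-\theta)-L.\label{eq-AB}
	\end{align}
	For the modified channel, $\Ex(U_\tau,U_{\mcl B},\rho,\frac12)\geq L^2b$ for every $\rho\geq1$.
\end{lemma}
\begin{IEEEproof}
	We have $tE_s(L-1)\leq tL\log(1+e^{-L})\leq3L$, and taking $\rho=L-1$ in \eqref{eq-source} gives the bound on $e(Lr)$.
	Distinct inputs $x$ and $\bar x$ can share only the outputs $(x,\bar x)$ and $(\bar x,x)$, so
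	\begin{align}
		Z_s(x,\bar x)=\eta e^{-(1-s)L^2u(x,\bar x)}+\eta e^{-sL^2u(\bar x,x)}\leq e^{-L^2\min\{(1-s)u(x,\bar x),\,su(\bar x,x)\}}.
	\end{align}
	The bounds involving two different blocks follow directly.
	In \eqref{eq-AA}, the sum defining $\Ex$ is at most $|\mcl A_\theta|^{-1}+e^{-Lb_\theta/\sigma}\leq2e^{-Lb_\theta/\sigma}$.
	In \eqref{eq-BB}, it is at most $|\mcl B|^{-1}+e^{-aL^{3/2}}\leq2e^{-aL^{3/2}}$.
\end{IEEEproof}

The second lemma is a converse for arbitrary codes.
It combines a two-codeword bound, in the spirit of \cite{sgb}, with Singleton's counting argument \cite{singleton}.
\begin{lemma}\label{lem-converse}
	There are numbers $\kappa_L\to0$ with the following property.
	If $G<\EJ{m}/L^2-\kappa_L$, then there is a map $r\mapsto(\beta_r,\vartheta_r)$ on $[0,1]$, taking at most $m$ values, such that $0\leq\beta_r\leq1$, $0\leq\vartheta_r\leq\tau\beta_r$ and, for all $r,r'\in[0,1]$,
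	\begin{align}
		G&\leq r+\big|\beta_r+(\sigma-1)\vartheta_r-\sigma r\big|^++a(1-\beta_r),\label{eq-self}\\
		G&\leq\max\big\{r+\beta_r-\vartheta_r+2a(1-\beta_r),\ r'+2b\beta_{r'}\big\}.\label{eq-cross}
	\end{align}
	The same holds with $E_J$ in place of $\EJ{m}$ and no limit on the number of values.
	For the modified channel, these statements hold with \eqref{eq-cross} omitted.
\end{lemma}
\begin{IEEEproof}
	Let $\nu\triangleq(1+\log(L+2))/L$ and $\kappa_L\triangleq\nu+(1-\log\eta)/L^2$.
	Then $\kappa_L\to0$, since $\log|\mcl X|=O(L^{3/2})$.
	Fix $L$, and take $G'>G$ and a sequence of codes with $p_e\leq e^{-nL^2(G'+\kappa_L)}$ for all large $n$.

	Say that a message has \emph{level} $r\in[0,1]$ if its Hamming weight is $j=\lceil n(r+\nu)\rceil$.
	For large $L$ and $n$, we have $j\leq2n$, $k/j\geq e^L$ and $P_V(0)^k\geq e^{-n}$.
	There are thus
	\begin{align}\label{eq-count}
		\binom kj\geq e^{Lj}\geq(L+2)^ne^{n+nLr}
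	\end{align}
	messages of level $r$, each of probability at least $e^{-L^2(n(r+\nu)+1)-n}$.

	Consider distinct messages $\bs v,\bs v'$ of levels $r,r'$, with codewords $\bs x,\bs x'$, and a set $S\subseteq\{1,\ldots,n\}$.
	Let $y_l=(x_l,x_l')$ for $l\in S$ and $y_l=(x_l',x_l)$ otherwise.
	By \eqref{eq-channel},
	\begin{align}
		W^n(\bs y|\bs x)\geq\eta^ne^{-L^2\sum_{l\in S}u(x_l,x_l')},\qquad
		W^n(\bs y|\bs x')\geq\eta^ne^{-L^2\sum_{l\notin S}u(x_l',x_l)}.
	\end{align}
	The output $\bs y$ cannot be decoded to both messages, so $p_e\geq\min\{P^k(\bs v)W^n(\bs y|\bs x),P^k(\bs v')W^n(\bs y|\bs x')\}$.
	Therefore
	\begin{align}\label{eq-pair}
		G'\leq\max\Big\{r+\frac1n\sum_{l\in S}u(x_l,x_l'),\ r'+\frac1n\sum_{l\notin S}u(x_l',x_l)\Big\}+\frac1n.
	\end{align}

	The \emph{pattern} of a codeword is the sequence of blocks containing its letters.
	By \eqref{eq-count}, for each $r$ we can fix a pattern shared by the codewords of at least $e^{n+nLr}$ messages of level $r$.
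	With $Q$ the type of any such codeword, set
	\begin{align}\label{eq-params}
		\beta_r\triangleq Q(\mcl A),\qquad\vartheta_r\triangleq\sum_{\theta\in\Theta}\theta\,Q(\mcl A_\theta).
	\end{align}
	These numbers depend only on the pattern and lie in the stated ranges.

	To obtain \eqref{eq-self}, give weight $b_\theta$ to each position at which the pattern is $\mcl A_\theta$.
	The total weight is $n\bar b$, where $\bar b\triangleq\beta_r+(\sigma-1)\vartheta_r$.
	Let $\mcl K$ be a maximal set of $\mcl A$-positions of total weight at most $n\sigma r$.
	The other $\mcl A$-positions then have total weight at most $n|\bar b-\sigma r|^++b$.
	Since $|\mcl A_\theta|\leq2e^{Lb_\theta/\sigma}$, words with this pattern have at most $2^ne^{nLr}<e^{n+nLr}$ restrictions to $\mcl K$.
	Hence two distinct messages of level $r$ have codewords $\bs x,\bs x'$ with this pattern that agree on $\mcl K$.
	For these words, $u(x_l,x_l')=u(x_l',x_l)\leq2b$ at every position, and
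	\begin{align}
		\sum_{l=1}^nu(x_l,x_l')\leq2nd+2b,\qquad d\triangleq|\bar b-\sigma r|^++a(1-\beta_r).
	\end{align}
	Assign the positions one at a time to whichever of $S$ and its complement has the smaller cost so far.
	The two final costs differ by at most $2b$, so each is at most $nd+2b$.
	Then \eqref{eq-pair} gives $G'\leq r+d+(2b+1)/n$.
	This step uses only costs within a block, so it also applies to the modified channel.

	To obtain \eqref{eq-cross}, take distinct messages of levels $r$ and $r'$ whose codewords $\bs x,\bs x'$ have the patterns fixed for $r$ and $r'$.
	Let $S=\{l:x_l'\in\mcl B\}$.
	For $l\in S$, the cost $u(x_l,x_l')$ is $1-\theta$ if $x_l\in\mcl A_\theta$ and at most $2a$ if $x_l\in\mcl B$.
	These costs sum to at most $n[\beta_r-\vartheta_r+2a(1-\beta_r)]$.
	At each of the $n\beta_{r'}$ positions outside $S$, we have $u(x_l',x_l)\leq2b$.
	So \eqref{eq-pair} gives \eqref{eq-cross} with $G'-1/n$ in place of $G$.

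	Finally, if the codes have $m$ classes, replace $Q$ in \eqref{eq-params} by a nearest $Q_{c,n}$.
	The map then takes at most $m$ values, and the right-hand sides of \eqref{eq-self} and \eqref{eq-cross} change by $O(\xi_n)$, uniformly in $r$ and $r'$.
	Since $G<G'$, any sufficiently large $n$ gives the required map.
\end{IEEEproof}

Note that $\beta_r+(\sigma-1)\vartheta_r\leq b\beta_r$ and $b-\sigma\tau=a$.
At $r=\tau$, inequality \eqref{eq-self} therefore gives $G\leq\tau+a\beta_\tau+a(1-\beta_\tau)=1$.
If the map has a single value $(\beta,\vartheta)$, we instead take $r=(\beta+(\sigma-1)\vartheta)/\sigma\leq b\beta/\sigma<1$, and get $G\leq\beta b/\sigma+(1-\beta)a$.
Hence, for both channels and every $\sigma>1$,
\begin{align}\label{eq-upper}
	\frac{E_J}{L^2}\leq1+\kappa_L,\qquad\frac{\EJ{1}}{L^2}\leq\max\Big\{a,\ \tau+\frac a\sigma\Big\}+\kappa_L.
\end{align}
For the rest of this proof, the channel is unmodified and $\sigma=1/a$, so that $\sigma-1=\tau/a$.
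The maximum in \eqref{eq-upper} is then $\tau+a^2=1-a\tau$, as claimed.

\emph{Achievability.}
Fix any $m\geq2$ and let $w\triangleq\tau/(m-1+\tau)$, so that $(m-1)w=\tau-\tau w$.
For $c<m$, let $\theta_c$ be a point of $\Theta$ nearest to $(c-1+\tau)w$, and take $Q_c=U_{\theta_c}$ and $R_c=Lcw$.
The points $\theta_c$ are distinct for large $L$.
Take $Q_m=U_{\mcl B}$ and $R_m=L$, so that $e(R_m^+)\geq L^2-4L$.
By Lemma~\ref{lem-estimates}, at rates $Lr\in I_c$ and $L\bar r\in I_{\bar c}$ the objective in \eqref{eq-F} is at least
\begin{align}
	\Ex(Q_c,Q_{\bar c},\rho,s)-\rho L\min\{r,\bar r\}+L^2\big[(1-s)r+s\bar r\big]-5L.
\end{align}
By symmetry we may assume $c\leq\bar c$.
Using the parameters of \eqref{eq-AA}--\eqref{eq-AB} in turn, we find that $F/L^2$ is at least, up to a uniform $o(1)$ term,
\begin{align}
	\begin{array}{ll}
		b_{\theta_c}-(\sigma-1)cw=1+\frac\tau a(\theta_c-cw)\to1-\tau w,\quad&\text{if }c=\bar c<m,\\[2pt]
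		a+(m-1)w=1-\tau w,&\text{if }c=\bar c=m,\\[2pt]
		1,&\text{if }c<\bar c<m,\\[2pt]
		1-\theta_c+(c-1)w\to1-\tau w,&\text{if }c<\bar c=m.
	\end{array}
\end{align}
Thus $\liminf\Eex{m}/L^2\geq1-\tau^2/(m-1+\tau)$.
As $m$ is arbitrary, Theorem~\ref{thm-ach} and \eqref{eq-upper} also give $E_J/L^2\to1$.

\emph{Converse.}
Assume \eqref{eq-cond}, and suppose that $\limsup\EJ{m}/L^2$ exceeds the right-hand side of \eqref{eq-limit}.
For some large $L$, Lemma~\ref{lem-converse} then applies with $G=1-\tau w$, where now
\begin{align}\label{eq-w}
	0<w<\frac\tau{m-1+\tau}\leq\frac{a^3}3.
\end{align}
Depending on the sign of the argument of $|\cdot|^+$ in \eqref{eq-self}, every $r\in[0,1]$ satisfies at least one of
\begin{align}
	r&\leq\vartheta_r+aw-a(1-\beta_r),\label{eq-low}\\
	r&\geq\tau-\tau w+a\beta_r.\label{eq-high}
\end{align}

We first show that one class lies almost entirely in $\mcl B$.
Choose $w'$ with $w<w'<a^3/3$, and put $r'\triangleq\tau-\tau w+w'$.
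Then $\tau+aw<r'<1$, so \eqref{eq-low} fails at $r'$.
Hence \eqref{eq-high} holds there, and $\beta_{r'}\leq w'/a<a^2/3$.

Next, we show that this class confines each class to a short interval.
Since $b=1+\tau^2/a$ and $a^2+2a+2\tau^2\leq3$,
\begin{align}
	r'+2b\beta_{r'}\leq\tau-\tau w+w'\,\frac{a^2+2a+2\tau^2}{a^2}<\tau-\tau w+a=G.
\end{align}
The first term in \eqref{eq-cross} must therefore be at least $G$ for every $r$, that is,
\begin{align}\label{eq-left}
	r\geq\vartheta_r-\tau w+(1-2a)(1-\beta_r).
\end{align}
Fix a value $(\beta,\vartheta)$ of the map.
The difference between the right-hand sides of \eqref{eq-low} and \eqref{eq-left} is $w-\tau(1-\beta)$.
So the points $r$ that take this value and satisfy \eqref{eq-low} lie in an interval of length at most $w$.
For the value taken at $r'$ there are no such points, because the right-hand side of \eqref{eq-low} is then at most
\begin{align}
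	\tau\beta_{r'}+aw-a(1-\beta_{r'})=\beta_{r'}+aw-a<0.
\end{align}

Every $r\in[0,\tau-\tau w)$ violates \eqref{eq-high} and so satisfies \eqref{eq-low}.
This interval is thus covered by at most $m-1$ intervals of length $w$.
It follows that $\tau-\tau w\leq(m-1)w$, which contradicts \eqref{eq-w}.
Since $\Eex{m}\leq\EJ{m}$, this proves \eqref{eq-limit}.

\subsection{Proof of Theorem \ref{thm-two}}
Take $\rho_1\geq\rho_0\geq\rho_2$ as in \eqref{eq-mc}, and let $h\triangleq tE_s(\rho_0)/\rho_0$.
The ratio $\Ex(\rho)/\rho$ is nonincreasing because $Z_{1/2}\leq1$, and $E_s(\rho)/\rho$ is nondecreasing by convexity.
Hence
\begin{align}
	\Ex(\rho_1)\leq\frac{\rho_1}{\rho_0}\Ex(\rho_0)\leq\frac{\rho_1}{\rho_0}\Esc+\rho_1h,\qquad
	\Ex(\rho_2)\leq\Esc+tE_s(\rho_2)\leq\Esc+\rho_2h.
\end{align}
As $\Ex'(\Q,\rho)\leq\Ex(\rho)$, the objective in \eqref{eq-mc} is at most $(\lambda\rho_1/\rho_0+1-\lambda)\Esc$.
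Since $\lambda\rho_1\leq\rho_0$, this is at most $2\Esc$ when $\Esc\geq0$.

For the second claim, use the modified channel with $\tau=a=\frac12$.
In \eqref{eq-mc}, take $\Q=\{U_\tau,U_{\mcl B}\}$, $\rho_1=\sigma L$, $\rho_2=\sqrt L$ and $\rho_0=L-1$, so that $\lambda\to1/\sigma$.
By Lemma~\ref{lem-estimates}, $\Ex'(\Q,\rho_1)\geq L^2b-O(L)$, $\Ex'(\Q,\rho_2)\geq L^2a-O(L)$ and $tE_s(\rho_0)\leq3L$.
Therefore
\begin{align}
	\liminf_{L\to\infty}\frac{\Emc}{L^2}\geq\frac b\sigma+\Big(1-\frac1\sigma\Big)a=1.
\end{align}
By \eqref{eq-upper}, $E_J$ is finite and $\EJ{1}/L^2\leq\frac12+\frac1{2\sigma}+\kappa_L$.
Also, $\Esc\leq\EJ{1}$ by Theorem~\ref{thm-ach}, and $\Esc\geq\Ex(\sqrt L)-3L>0$ for large $L$ by \eqref{eq-BB}.
Taking first $\sigma$ and then $L$ large completes the proof.

\subsection{Proof of Theorem \ref{thm-main}}
Take $\tau=1/5$ in Theorem~\ref{thm-family}.
Condition \eqref{eq-cond} holds for every $m\geq2$, since $\frac35\leq\frac65\cdot\frac{64}{125}$.
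For such $m$, both $\Eex{m}/L^2$ and $\EJ{m}/L^2$ tend to $1-1/(25m-20)$, which is strictly increasing in $m$.
In addition, $\limsup\EJ{1}/L^2\leq21/25<29/30$.
The finitely many inequalities in \eqref{eq-strict} therefore hold together for all large $L$.

Theorem~\ref{thm-fraction} gives $\Delta_m\leq1/(m+1)$ for every $m$.
Since $E_J\geq\Emc$, Theorem~\ref{thm-two} gives $\Delta_1\geq\frac12$.
For $m\geq4$, take $a=(3/m)^{1/3}$ and $\tau=1-a$.
Then $(m-1+\tau)a^3=3-3a/m\geq3\tau$, so \eqref{eq-cond} holds.
Theorem~\ref{thm-family} now yields
\begin{align}
	\Delta_m\geq\frac{\tau^2}{m-1+\tau}\geq\frac{\big(1-(3/m)^{1/3}\big)^2}m,
\end{align}
which completes the proof of \eqref{eq-delta}.

\end{document}
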